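# Sample Size Thresholds for Joint Mean–Covariance Estimation under Arbitrary Sparsity Patterns

Claude

*Autonomous unpublished manuscript*

**Abstract.** Genomic applications of seemingly unrelated regression call for zeros at arbitrary positions in both the coefficient matrix and the error precision matrix. We determine how many observations such a Gaussian model needs when the two zero patterns are given. For a fixed graph and independent standard normal predictors, we find a sharp threshold. Above any fixed multiple of it greater than one, maximum likelihood and the flat-prior posterior reach Zellner's large-sample accuracy up to a constant, uniformly over all precision matrices on the graph. Below it no estimator does, even if the precision matrix is known. For the worst coefficient pattern, the ratio of this threshold to the number of predictors per response is polynomially related to the treewidth. We also locate, to within the number of responses, the sample size at which estimates with a lasso or ridge penalty on the coefficients exist. When each predictor enters one response or all of them, we find the maximum likelihood threshold of every graph to within its maximum degree, and exactly if each response has enough predictors of its own. As a by-product, the horseshoe–graphical horseshoe posterior is improper whenever the design has full row rank.

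## 1 Introduction

In an expression quantitative trait loci (eQTL) study, the expression levels of many genes are regressed on genetic markers. Each gene responds to few markers, and the errors are linked through a sparse network. Zellner (1962) showed that fitting such seemingly unrelated regressions (SUR) jointly improves on fitting them one at a time. If each response has its own independent predictors, joint estimation asymptotically replaces the marginal error variance by the conditional variance given all other errors. This gain can be arbitrarily large.

Bayesian SUR methods have often relied on two restrictions. One is that a marker affects all genes or none (Bhadra and Mallick, 2013). The other is that the network is decomposable (Bhadra and Mallick, 2013; Banterle et al., 2018). Li, Datta, Craig and Bhadra (2019) regard both as computational conveniences and remove them with their horseshoe–graphical horseshoe (HS-GHS) prior. They also point out that the joint likelihood is easily unbounded. This raises two questions about the unrestricted model. How many observations are needed before Zellner's gain is available? How many are needed before a likelihood maximizer or a posterior exists?

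This article answers these questions for given sparsity patterns.

1. We identify the threshold for Zellner's gain, for every fixed graph and every coefficient pattern, under a standard normal design (Theorem 3.1). No condition is placed on the eigenvalues of the precision matrix.
2. We identify the threshold for existence of penalized estimates, to within the number of responses (Theorem 4.3). If each predictor enters one response or all, the result holds without a penalty and to within the maximum degree. It is exact when each response has enough predictors of its own (Theorem 4.4).
3. We show that the two restrictions have statistical content (Theorem 5.1). Suppose each response has at most $s$ predictors. The threshold for Zellner's gain is $O(s)$ on graphs of bounded treewidth. It is also $O(s)$ on graphs of bounded degree, provided each predictor enters one response or all. With neither restriction it can be of order $s\sqrt q$ for $q$ responses, even on a planar graph of degree four.

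Section 2 sets up the problem and reviews earlier work. Sections 3 and 4 give the thresholds, Section 5 relates them to the graph, and Section 6 contains examples. Proofs are in the appendices.

## 2 Problem Formulation and Related Works on Sample Size Requirements

Let $Y_{n\times q}=X_{n\times p}B_{p\times q}+E$, where the rows of $E$ are independent $\mathrm N(0,\Omega^{-1})$ vectors, independent of $X$. The likelihood is proportional to
$$\mathrm{lik}(B,\Omega)=|\Omega|^{n/2}e^{-\mathrm{RSS}/2},\qquad \mathrm{RSS}=\mathrm{tr}\{(Y-XB)\Omega(Y-XB)'\}.$$

The zeros of $\Omega$ are given by a graph $G$ on $[q]=\{1,\dots,q\}$. Let $\mathcal S_G^+$ be the set of positive definite matrices that vanish at all pairs of distinct nonadjacent vertices. Let $\mathcal K_G$ be the set of nonzero positive semidefinite matrices with the same zeros. Write $\Delta$ for the maximum degree and $\chi\le\Delta+1$ for the chromatic number. The treewidth $\mathrm{tw}(G)$ is the least $w$ such that $G$ lies in a decomposable graph whose cliques have at most $w+1$ vertices.

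The zeros of $B$ are given by a *pattern* of nonempty sets $R_1,\dots,R_p\subseteq[q]$. Predictor $j$ may affect only the responses in $R_j$, so $B$ ranges over
$$\mathcal B=\{B: B_{jk}=0\text{ for }k\notin R_j\},\qquad N=\dim\mathcal B=\sum_j|R_j|.$$
Put
$$s=\max_k\#\{j:k\in R_j\},\qquad \kappa=\max_{C\text{ a clique}}\#\{j:R_j\cap C\neq\emptyset\}.$$
Separate regressions need about $s$ observations. The clique count $\kappa$ is the natural first guess for joint estimation.

A pattern is *one-or-all* if each $R_j$ is a singleton or equals $[q]$. This is the classical SUR setting of equation-specific and common predictors. We then write $p_0$ for the number of common predictors, $p_k$ for the number specific to response $k$, and $p(U)=\sum_{k\in U}p_k$. "Almost every" refers to Lebesgue measure, and the *flat prior* is Lebesgue measure on $\mathcal B\times\mathcal S_G^+$.

The *maximum likelihood threshold* is the least sample size from which a maximizer exists for almost all data. Without predictors it lies between the largest clique size and $\mathrm{tw}(G)+1$ (Buhl, 1993). Uhler (2012), Gross and Sullivant (2018) and Bernstein et al. (2024) connect it to matrix completion and rigidity. The use of semidefinite matrices as certificates of nonexistence, and of dimension counts to rule them out, comes from this literature.

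With predictors the likelihood can be multimodal (Drton and Richardson, 2004). The standard sufficient condition for existence is $n\ge p+q$ (see Drton and Eichler, 2006), which makes no use of sparsity. The closest exact result is that of Drton, Fox, Käufl and Pouliot (2019), who place zeros in the error *covariance* matrix. There, only the connected components of the graph matter. Derksen and Makam (2021) obtain exact thresholds for matrix normal models from conditions on subspaces that resemble ours. We know of no earlier determination of the threshold for SUR with a general graph on the precision matrix.

Posterior contraction for sparse $(B,\Omega)$ is proved by Ning, Jeong and Ghosal (2020) and Shen and Deshpande (2022). They allow unknown patterns, but assume that the true precision matrix has bounded condition number. In that case joint estimation can gain only a bounded factor. Ghosh and Li (2025) report numerically that it can do worse than separate estimation in small samples.

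## 3 The Threshold for Efficient Joint Estimation

Let $(B_0,\Omega_0)$ be the true parameter. We use the loss
$$D(B)=\mathrm{tr}\{(B-B_0)\Omega_0(B-B_0)'\}.$$
For standard normal predictors, this is twice the Kullback–Leibler divergence incurred on a new observation by using $B$ in place of $B_0$. For a fixed model, Zellner's estimator has $nD\to\chi^2_N$ in distribution, so the benchmark is $N/n$. With equation-specific predictors, separate least squares has large-sample risk $n^{-1}\sum_kp_k(\Omega_0)_{kk}(\Omega_0^{-1})_{kk}$. This is unbounded over $\mathcal S_G^+$ as soon as some response with $p_k\ge1$ has a neighbor.

For nonempty $R\subseteq[q]$, let $W_R(\Omega)$ be the span of the columns of $\Omega^{1/2}$ indexed by $R$. Let $\mathcal W$ be the closure of the set of families $(W_R(\Omega))_R$, $\Omega\in\mathcal S_G^+$, where subspaces converge if their orthogonal projections do. The set $\mathcal W$ is compact and depends only on $G$. Define
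$$\rho_{\rm eff}=\max_{(W_R)\in\mathcal W}\ \max_{0\ne F\subseteq\mathbb R^q}\ \frac{\sum_{j}\dim(W_{R_j}\cap F)}{\dim F},\tag{1}$$
where $F$ ranges over linear subspaces. Taking $F=\mathbb R^q$ shows that $p\le N\le q\rho_{\rm eff}$.

**Theorem 3.1.** *Let the graph and the pattern be arbitrary.*

*(1) If $n<\rho_{\rm eff}$, then for any fixed or random design and every $T>0$,*
$$\sup_{\Omega_0\in\mathcal S_G^+}\ \inf_{\hat B}\ \sup_{B_0\in\mathcal B}\ \mathrm P\{D(\hat B)>T\}=1 .$$
*The estimator may depend on $\Omega_0$.*

*(2) For every $\epsilon>0$ there is a constant $C$, depending only on $G$ and $\epsilon$, with the following property. Suppose that $X$ has independent $\mathrm N(0,1)$ entries and $n\ge(1+\epsilon)\rho_{\rm eff}+C$. Let $B_0\in\mathcal B$, $\Omega_0\in\mathcal S_G^+$ and $t>0$, and put $\alpha=Ce^{-n/C}+e^{-t}$. With probability at least $1-\alpha$, the likelihood attains its maximum, the flat-prior posterior is proper, and the set*
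$$\{(B,\Omega):\ C^{-1}\Omega_0\preceq\Omega\preceq C\Omega_0,\ \ D(B)\le C(N+t)/n\}$$
*contains every maximizer and has posterior probability at least $1-\alpha$.*

The proof is in Appendix A. For a fixed graph, with the numbers of predictors and observations growing together, there is a phase transition at $n/\rho_{\rm eff}=1$. Not knowing $\Omega_0$ does not move it.

The reason for (1) is that row $j$ of the whitened coefficient matrix $B\Omega^{1/2}$ lies in $W_{R_j}(\Omega)$. If these subspaces crowd into $F$, more than $n\dim F$ coefficients compete for $n\dim F$ observed numbers. When $n\ge s$ and the design is generic, the failure in part (1) requires nearly singular precision matrices. These are also the only matrices for which joint estimation promises a large gain.

## 4 Existence of Estimates and Propriety of the Posterior

Say that the data admit an *exact fit* if $(Y-XB)K=0$ for some $B\in\mathcal B$ and $K\in\mathcal K_G$. The results of this section are proved in Appendix B.

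**Lemma 4.1.** *Let $\pi$ be a positive continuous function on $\mathcal B$.*

*(1) If there is an exact fit, then $\pi(B)\,\mathrm{lik}(B,\Omega)$ is unbounded and has infinite integral over $\mathcal B\times\mathcal S_G^+$.*

*(2) If there is none, and $\pi$ decays faster than every power of $\|B\|_F$, then this function attains its maximum and has finite integral.*

Thus exact fits decide whether an estimate with a lasso or ridge penalty on $B$ exists, and whether the corresponding posterior is proper. Shrinking the off-diagonal entries of $\Omega$ does not remove the problem when $K$ is diagonal.

**Corollary 4.2.** *Consider the HS-GHS prior of Li et al. (2019), which has horseshoe priors on $B$ and on the off-diagonal entries of $\Omega$, a flat prior on the diagonal, and is restricted to $\Omega\succ0$. If $X$ has rank $n$, the posterior is improper for every $Y$.*

The rank condition is generic when $p\ge n$, as in all the numerical examples of that paper. The corollary does not dispute their reported errors, since a Gibbs sampler with an improper target can produce plausible output (Hobert and Casella, 1996).

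We next determine when exact fits occur. For a subspace $M\subseteq\mathbb R^q$, let $M_R$ be its image under restriction to the coordinates in $R$. Put
$$h(M)=\sum_j\dim M_{R_j},\qquad \rho_{\rm ex}=\max_{K\in\mathcal K_G}\ \min_{0\neq M\subseteq\mathrm{range}(K)}\frac{h(M)}{\dim M}.\tag{2}$$

**Theorem 4.3.** *Let the graph and the pattern be arbitrary.*

*(1) If $n>\rho_{\rm ex}+q-1$, then for every $X$ and almost every $Y$ there is no exact fit.*

*(2) If $n\le\rho_{\rm ex}-q+1$, then for almost every $X$ and every $Y$ there is an exact fit.*

For one-or-all patterns, both the penalty and the dependence on $q$ can be removed. An *orthogonal representation* of $U\subseteq[q]$ assigns nonzero vectors to the vertices of $U$, with distinct nonadjacent vertices receiving orthogonal vectors (Lovász, 1979). Let $\xi(U)$ be the least dimension in which one exists.

The Gram matrices of these representations, padded with zeros, are the elements of $\mathcal K_G$ with support $\{k:K_{kk}>0\}=U$. Let $\mathcal L_{U,r}$ be the set of ranges of those that have rank $r$. It is a semialgebraic subset of a Grassmannian, and we denote its dimension by $d_{U,r}$. Define
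$$\rho=\max_{U\ne\emptyset}\frac{p(U)}{\xi(U)},\qquad \rho^*=\max_{U,r:\ \mathcal L_{U,r}\neq\emptyset}\frac{p(U)+d_{U,r}}{r}.\tag{3}$$

**Theorem 4.4.** *Let the pattern be one-or-all and let $G$ be any graph. Then $\rho\le\rho^*\le\rho+\Delta$, and:*

*(1) If $n\le p_0+\rho$, then for almost every $X$ and every $Y$ there is an exact fit.*

*(2) If $n>p_0+\rho^*$, then for almost every $(X,Y)$ the likelihood attains its maximum and the flat-prior posterior is proper.*

*(3) If $p_k\ge q\Delta$ for every $k\in[q]$ and $n\le p_0+\rho^*$, then the data admitting an exact fit have positive measure.*

*In particular, if $p_k\ge q\Delta$ for every $k\in[q]$, the maximum likelihood threshold and the threshold for propriety under the flat prior both equal*
$$p_0+\lfloor\rho^*\rfloor+1 .$$

Parts (1) and (2) leave at most $\Delta$ sample sizes undecided, however large $q$ is. They therefore apply to sparse networks with many more genes than observations.

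## 5 The Roles of Decomposability and Treewidth

**Theorem 5.1.**

*(1) For every graph and pattern, $\kappa\le\rho_{\rm ex}\le\rho_{\rm eff}$ and $\rho_{\rm ex}\le\chi s$. If $G$ is decomposable, then $\rho_{\rm ex}=\rho_{\rm eff}=\kappa$ for every pattern. Otherwise $\rho_{\rm ex}>\kappa$ for some pattern.*

*(2) For one-or-all patterns, $\rho_{\rm ex}=\rho_{\rm eff}=p_0+\rho$. If $G$ is also perfect, this common value is $\kappa$.*

*(3) There is an absolute constant $\gamma>0$ such that, for every graph,*
$$\gamma\,\mathrm{tw}(G)^{\gamma}\ \le\ \sup_{\text{patterns}}\frac{\rho_{\rm eff}}{s}\ \le\ \mathrm{tw}(G)+1 .$$
*For arbitrarily large $q$ there are planar graphs with $\Delta=4$, and patterns, for which $\rho_{\rm ex}\le5s$ and $\rho_{\rm eff}\ge s\sqrt{q/10}$.*

The proof is in Appendix C. Replacing each predictor by $t$ predictors with the same $R_j$ multiplies $s$, $\kappa$, $\rho_{\rm ex}$ and $\rho_{\rm eff}$ by $t$. The gaps above are therefore not absorbed by the additive terms in Theorems 3.1 and 4.3.

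Part (3) says that, on a class of graphs, the threshold for Zellner's gain is $O(s)$ for all patterns exactly when the graphs embed in decomposable graphs with bounded cliques. The obstruction comes from markers that affect many genes but not all of them, as eQTL hot spots do.

The planar construction adapts ideas of Colin de Verdière (1998) and Kelner, Koehler, Meka and Rohatgi (2021). The latter use grid minors and crossing gadgets to show that treewidth limits the preconditioned lasso. The limitation here applies to all estimators.

## 6 Examples

In these examples all predictors are equation-specific.

*1. Complete graph.* The maximum defining $\rho^*$ is attained at $U=[q]$ and $r=1$, with $d_{U,1}=q-1$. The formula gives the classical value $p+q$.

*2. Square grid.* Let $p_k=t$ for all $k$. The grid is bipartite, hence perfect, so $\rho=2t$. For generic data the likelihood is unbounded when $n\le2t$ and has a maximizer when $n\ge2t+5$. Arguing through a decomposable supergraph would require order $t\sqrt q$ observations.

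*3. Four-cycle.* Let $p_k=t\ge8$. Take $a_1\perp a_3$ and $a_2\perp a_4$ in $\mathbb R^2$, with the two pairs at $45^\circ$. After any small perturbation of these vectors, the two orthogonality relations still hold for some nearby inner product. So $\mathcal L_{[4],2}$ has the full dimension $4$, and $\rho^*=2t+2=\rho+\Delta$. The threshold is exactly $2t+3$, one more than for a single edge.

*4. Cliques do not determine the threshold.* Take the 13 nonzero vectors in $\{0,\pm1\}^3$, up to sign, and join two if they are not orthogonal. This is the configuration of Yu and Oh (2012), and the weights that follow are also familiar from work on quantum contextuality. Give $3t$ predictors to each of the three axes and six face diagonals, and $2t$ to each of the four body diagonals. Then $\rho\ge35t/3$.

The first nine vectors split into three orthogonal bases, and a clique contains at most one axis. One face diagonal excludes two body diagonals from a clique, and two from different bases exclude three. A clique with three, two, or at most one of the nine therefore has at most one, two, or four body diagonals. Hence $\kappa\le11t<\rho$.

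*5. The gap can be nearly linear in $q$.* By Alon and Szegedy (1999), for every $\epsilon>0$ there are an integer $k$ and arbitrarily large sets of $q$ nonzero vectors, in dimension at most $q^\epsilon$, in which any $k+1$ vectors include an orthogonal pair. Join the nonorthogonal pairs and give each response $t$ predictors. Then $\kappa\le kt$, while $\rho\ge q^{1-\epsilon}t$.

## 7 Conclusions

Joint mean–covariance estimation with given sparsity patterns has one threshold for existence and another for uniform efficiency. They coincide for decomposable graphs and for one-or-all patterns. In general the first is at most the chromatic number times $s$, while the worst case of the second grows with the treewidth.

Several questions remain. The constant in Theorem 3.1 comes from compactness, and we have not determined how it grows with $q$. For general patterns and sample sizes between $\rho_{\rm ex}$ and $\rho_{\rm eff}$, we have not determined when the unpenalized likelihood is bounded. An exact formula for small $p_k$ would include the zero-mean threshold problem. Finally, the positive results do not account for selecting the patterns from the data.

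## Appendix A: Proof of Theorem 3.1

In this appendix $\varrho=\rho_{\rm eff}$. The positive constants $c,C$ depend only on $G$ and $\epsilon$ and may change between lines. Let $\mathcal V(\Omega)=\{B\Omega^{1/2}:B\in\mathcal B\}$. This is the $N$-dimensional space of matrices whose $j$th row lies in $W_{R_j}(\Omega)$.

We use two standard bounds. First, $\mathrm P(\chi^2_d>2d+3t)\le e^{-t}$. Second, an $a\times b$ standard normal matrix has largest singular value at most $\sqrt a+\sqrt b+u$ and, if $a\ge b$, smallest singular value at least $\sqrt a-\sqrt b-u$. Each of these holds with probability at least $1-e^{-u^2/2}$ (Davidson and Szarek, 2001).

### A.1 Part (1)

Let $(W_R)$ and $F$ attain (1), and choose $\Omega_i\in\mathcal S_G^+$ with $W_R(\Omega_i)\to W_R$ for all $R$. The matrices $V$ with $j$th row in $W_{R_j}\cap F$ form a space of dimension $\varrho\dim F>n\dim F$. All $n$ rows of $XV$ lie in $F$. So for every $X$, some such $V\neq0$ has $XV=0$. Projecting its rows onto $W_{R_j}(\Omega_i)$ shows that
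$$\mu_i(X)=\min\{\|XV\|_F^2:V\in\mathcal V(\Omega_i),\ \|V\|_F=1\}\longrightarrow0 .$$

Take $\Omega_0=\Omega_i$. Then $Y\Omega_i^{1/2}$ equals $XV$ plus standard normal noise, where $V=B_0\Omega_i^{1/2}$, and $D$ is the squared Frobenius error for $V$. Give $V$ an isotropic normal prior on $\mathcal V(\Omega_i)$ with variance $i$. The posterior is normal, with variance at least $\{\mu_i(X)+1/i\}^{-1}$ in some direction. Hence, for any estimator, the prior average of $\mathrm P(D\le T)$ is at most
$$\mathrm E\min\Big[1,\sqrt{T\{\mu_i(X)+1/i\}}\Big].$$
This tends to zero by dominated convergence. ∎

### A.2 Two lemmas

For $H\succ0$, let $\det(H\mid W)$ be the determinant of the quadratic form $H$ restricted to $W$, in an orthonormal basis. The first lemma is a uniform Gaussian Brascamp–Lieb inequality of the kind studied by Bennett et al. (2008, 2018). We prove the version we need.

**Lemma A.1.** *If $(W_R)\in\mathcal W$ and $0\prec H\preceq I$, then $\prod_j\det(H\mid W_{R_j})\ge(c|H|)^{\varrho}$.*

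*Proof.* For $\delta\in(0,1)$, let $\nu_\delta(W,F)$ be the largest dimension of a subspace of $W$ whose unit vectors all lie within distance $\delta$ of $F$. Call a list of nonnegative integers $(f,(\nu_R)_R)$ *$\delta$-attainable* if some family in $\mathcal W$ and some $F$ of dimension $f$ satisfy $\nu_\delta(W_R,F)\ge\nu_R$ for all $R$.

The set of $\delta$-attainable lists is finite and shrinks as $\delta$ decreases. It is therefore constant for all $\delta$ up to some $\delta(G)>0$. By compactness, a list attainable for all $\delta$ is realized with $\dim(W_R\cap F)\ge\nu_R$. So for $\delta=\delta(G)$, every family in $\mathcal W$ and every $F$ satisfy
$$\sum_j\nu_\delta(W_{R_j},F)\le\varrho\dim F .$$

For $u>0$, let $F_u$ be spanned by the eigenvectors of $H$ with eigenvalue below $e^{-u}$. A unit vector $w$ with $w'Hw<\delta^2e^{-u}$ lies within $\delta$ of $F_u$. Thus $H$ restricted to $W_{R_j}$ has at most $\nu_\delta(W_{R_j},F_u)$ eigenvalues below $\delta^2e^{-u}$. Summing over $j$ and integrating over $u>0$ gives
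$$N\log\delta^2-\sum_j\log\det(H\mid W_{R_j})\le\varrho\int_0^\infty\dim F_u\,du=-\varrho\log|H| .$$
Since $N\le q\varrho$, the lemma holds with $c=\delta^{2q}$. ∎

**Lemma A.2.** *Let $\tilde X$ be an $m\times p$ standard normal matrix, with $m\ge(1+\epsilon)\varrho$ and $m\ge C$. With probability at least $1-2e^{-m/2}$,*
$$\|\tilde XV\|_F\ge c\sqrt m\,\|V\|_F\quad\text{for all }\Omega\in\mathcal S_G^+\text{ and }V\in\mathcal V(\Omega).$$

*Proof.* It suffices to treat $\|V\|_F=T$, where $T\ge1$ is chosen at the end. Until then, constants do not depend on $T$.

Fix $V\in\mathcal V(\Omega)$. Let $V_R$ consist of the $p_R$ rows with $R_j=R$. Put $K_R=V_R'V_R$ and $K=V'V=\sum_RK_R$. Let $\sigma_{Ri}^2$, $i\le q$, be the eigenvalues of $K_R$, and call the integers $\tau_{Ri}=\lfloor\sigma_{Ri}\rfloor+1$ the *profile* of $V$.

The matrix $H=(I+K)^{-1}$ satisfies $H\preceq(I+K_R)^{-1}$, and the range of $K_R$ lies in $W_R(\Omega)$. Hence $\det(H\mid W_R(\Omega))\le|I+K_R|^{-1}$. Using Lemma A.1, $p\le qm$ and $\tau_{Ri}^2\le2(1+\sigma_{Ri}^2)$, we obtain
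$$|I+K|^{-\varrho/2}\le C^m\prod_R|I+K_R|^{-p_R/2}\le C^m\prod_{R,i}\tau_{Ri}^{-p_R}.$$
Also $|I+K|\ge T^2$ and $\mathrm E\exp(-\|\tilde XV\|_F^2/2)=|I+K|^{-m/2}$. Set $a_0=4q2^q$ and $a=a_0(2+\sqrt q)+1$. Markov's inequality gives
$$\mathrm P(\|\tilde XV\|_F\le a\sqrt m)\le C^mT^{-(m-\varrho)}\prod_{R,i}\tau_{Ri}^{-p_R}.\tag{4}$$

We now cover all such $V$, over all $\Omega$, that have a given profile. Write $V_R=\sum_iz_{Ri}u_{Ri}'$, where the $u_{Ri}$ are orthonormal eigenvectors of $K_R$ and $\|z_{Ri}\|=\sigma_{Ri}$. Approximate $z_{Ri}$ to within $1$ from a net of size at most $(3\tau_{Ri})^{p_R}$. Approximate $u_{Ri}$ to within $1/T$ from a net of at most $(3T)^q$ unit vectors. Each summand changes by at most $2$, so two matrices with the same approximants are within distance $a_0$.

Keep one representative $V$ for each profile and each choice of approximants that occurs. There are at most $(3T)^C$ profiles, and each has at most $(3T)^CC^m\prod\tau_{Ri}^{p_R}$ representatives. By (4), the probability that some representative has $\|\tilde XV\|_F\le a\sqrt m$ is at most
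$$(3T)^CC^mT^{-\epsilon m/(1+\epsilon)}.$$
This is at most $e^{-m/2}$ if $T$ is a large constant and $m$ is large. With probability at least $1-e^{-m/2}$ we also have $\|\tilde X\|_{\rm op}\le(2+\sqrt q)\sqrt m$. When both good events hold, every $V$ of norm $T$ satisfies $\|\tilde XV\|_F\ge\sqrt m$. ∎

### A.3 Part (2)

Write $E=Z\Omega_0^{-1/2}$ with $Z$ standard normal. Let $Q$ be a function of $Z$ with $n-q$ orthonormal rows and $QZ=0$. Then $QX$ is standard normal. With probability at least $1-\alpha$, the conclusion of Lemma A.2 holds for $QX$, and
$$\|X\|_{\rm op}\le C\sqrt n,\qquad \tfrac n2I\preceq Z'Z\preceq2nI,\qquad\|X'Z\|_F^2\le Cn(N+t).$$
The last bound holds because, given $Z$ with $Z'Z\preceq2nI$, the left side is dominated by $2n\chi^2_{pq}$. We work on this event.

For any $(B,\Omega)$, put $V=(B-B_0)\Omega^{1/2}$ and $H=\Omega_0^{-1/2}\Omega\Omega_0^{-1/2}$. Then
$$\mathrm{RSS}=\|E\Omega^{1/2}-XV\|_F^2\ge\|QXV\|_F^2\ge cn\|V\|_F^2,$$
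$$(n\,\mathrm{tr}H/2)^{1/2}\le\|E\Omega^{1/2}\|_F\le\mathrm{RSS}^{1/2}+C\sqrt n\,\|V\|_F .$$
Together these give
$$\mathrm{RSS}\ge cn\,(\mathrm{tr}H+\|V\|_F^2).\tag{5}$$

*Maximizers.* The likelihood is proportional to $|H|^{n/2}e^{-\mathrm{RSS}/2}$, which is at least $e^{-nq}$ at the truth. By (5), any point that does at least as well satisfies
$$c(\mathrm{tr}H+\|V\|_F^2)-\log|H|\le2q .$$
This defines a compact set, on which the eigenvalues of $H$ lie in $[1/C,C]$. So the maximum is attained, and every maximizer has the stated bounds on $\Omega$.

For fixed $\Omega$, the minimizer $\hat V$ of RSS satisfies $\|X\hat V\|_F^2=\mathrm{tr}(\hat V'X'E\Omega^{1/2})$. The left side is at least $cn\|\hat V\|_F^2$, so the Cauchy–Schwarz inequality gives the first of the bounds
$$\|\hat V\|_F^2\le C\|H\|_{\rm op}(N+t)/n,\qquad D(B)\le\|H^{-1}\|_{\rm op}\|V\|_F^2 .\tag{6}$$
The second follows from $\Omega_0\preceq\|H^{-1}\|_{\rm op}\Omega$. This proves the claim for maximizers.

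*Posterior.* Use the coordinates $H$ and $V_0=(B-B_0)\Omega_0^{1/2}$, in which the prior is still flat. The rows $v_j$ of $V_0$ range over $W_{R_j}(\Omega_0)$, and $\|V\|_F^2=\sum_jv_j'Hv_j$. The matrix $H$ ranges over the positive definite elements of a linear space that contains $I$. Put
$$f(H)=n^{N/2}\int|H|^{n/2}e^{-\mathrm{RSS}/2}\,dV_0 .$$
If $\|H-I\|_F\le1/2$, then $\mathrm{RSS}\le Cn(1+\|V_0\|_F^2)$, and so $f(H)\ge e^{-Cn}$.

For general $H$, let $\mu$ and $\lambda$ be its smallest and largest eigenvalues. By (5), and by Lemma A.1 applied to $H/\lambda$,
$$\begin{aligned}f(H)&\le C^n|H|^{n/2}e^{-cn\lambda}\prod_j\det(H\mid W_{R_j}(\Omega_0))^{-1/2}\\&\le C^n|H|^{(n-\varrho)/2}\lambda^{(q\varrho-N)/2}e^{-cn\lambda}\ \le\ C^n\min(\mu,1)^{cn}e^{-cn\lambda}.\end{aligned}$$
The last step uses $n-\varrho\ge\epsilon n/(1+\epsilon)$, $0\le q\varrho-N\le qn$ and $|H|\le\min(\mu,1)(1+\lambda)^q$. It absorbs the powers of $1+\lambda$ into the exponential.

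Hence the posterior is proper. For a large constant $C_1$, it gives probability at most $Ce^{-n}$ to the event $\{\mu<1/C_1\text{ or }\lambda>C_1\}$. Given $\Omega$, the posterior of $V$ is normal on $\mathcal V(\Omega)$, with mean $\hat V$ and covariance at most $(cn)^{-1}I$. The chi-square bound and (6) finish the proof. ∎

## Appendix B: Proofs for Section 4

We use three facts about semialgebraic sets (Bochnak, Coste and Roy, 1998, Chapters 2 and 9).

- **(S1)** If a semialgebraic family of linear subspaces is indexed by $\Theta$, and each has codimension greater than $\dim\Theta$, then their union has measure zero.
- **(S2)** A continuous semialgebraic function on a Euclidean space grows at most polynomially.
- **(S3)** A nonempty semialgebraic set of dimension $d$ contains a smooth submanifold of dimension $d$.

We also use the defect form of Rado's theorem (Rado, 1942; Perfect, 1969).

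- **(R)** Let $\mathcal T,\mathcal E_1,\dots,\mathcal E_g$ be subspaces of a finite-dimensional space $\mathcal E$. Suppose that $\dim(\mathcal T+\sum_{i\in I}\mathcal E_i)+g-|I|\ge\dim\mathcal E$ for every $I\subseteq[g]$. Then there are $v_i\in\mathcal E_i$ that, together with $\mathcal T$, span $\mathcal E$.

### B.1 Lemma 4.1 and Corollary 4.2

Suppose $(Y-XB_*)K=0$, where $K$ has rank $r$. Let $\mathcal O$ be the set of matrices $\Omega_1+tK$ with $t\ge1$, $\Omega_1\in\mathcal S_G^+$ and $\|\Omega_1-I\|_{\rm op}\le1/2$. This set has infinite volume. On it $|\Omega|\ge ct^r$, where constants may now depend on the data. Since RSS is bounded at $B_*$, the likelihood is unbounded.

The linear map $B\mapsto XBK^{1/2}$ has rank at most $nr$. So the set of $B\in\mathcal B$ with
$$\|B-B_*\|_F\le1,\qquad\|X(B-B_*)K^{1/2}\|_F\le t^{-1/2}$$
has volume at least $ct^{-nr/2}$. On this set $\mathrm{RSS}\le C$. Hence $\int_{\|B-B_*\|_F\le1}\mathrm{lik}(B,\Omega)\,dB\ge c$ throughout $\mathcal O$, which proves part (1).

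For the corollary, take $XB_*=Y$ and $K=I$, with no zeros imposed. The marginal HS-GHS prior densities of $B$ and of the off-diagonal entries of $\Omega$ are normal mixtures, so they are bounded below on bounded sets. The off-diagonal entries are bounded on $\mathcal O$. The joint prior density is thus bounded below on the region just used, and the integral is infinite.

If there is no exact fit, then
$$\lambda(B)=\min\big[\mathrm{tr}\{(Y-XB)K(Y-XB)'\}:K\in\mathcal K_G,\ \mathrm{tr}K=1\big]$$
is positive, continuous and semialgebraic. By (S2), $1/\lambda(B)$ grows at most polynomially. We have
$$\mathrm{lik}(B,\Omega)\le|\Omega|^{n/2}e^{-\lambda(B)\,\mathrm{tr}\,\Omega/2}.$$
So the supremum and the integral over $\Omega$ grow at most polynomially in $B$, and the total integral against $\pi$ is finite. On a positive superlevel set of $\pi\cdot\mathrm{lik}$, it follows in turn that $B$ is bounded, that $\mathrm{tr}\,\Omega$ is bounded, and that $|\Omega|$ is bounded away from zero. Such a set is compact, so the maximum is attained. ∎

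### B.2 Theorem 4.3

(1) Given an exact fit, (2) provides a subspace $M$, of dimension $m\ge1$, on which $Y-XB$ vanishes and for which $h(M)\le\rho_{\rm ex}m$.

Fix any $M$ satisfying this inequality. As a functional on $M$, row $j$ of $B$ lies in a space of dimension $\dim M_{R_j}$. Thus the $Y$ that agree on $M$ with some $XB$ form a subspace of codimension at least $nm-h(M)>m(q-1)$. The $m$-dimensional subspaces of $\mathbb R^q$ form a set of dimension $m(q-m)\le m(q-1)$. Apply (S1) for each $m$.

(2) Let $K$ attain (2). Let $L$ be its range, $r=\dim L$, and $P$ the orthogonal projection onto $L$. It suffices to show that, for almost every $X$, the map $B\mapsto XBP$ is onto the space of $n\times q$ matrices with rows in $L$.

If it is not onto, some $Z$ in that space, with $\|Z\|_F=1$, is orthogonal to every $XB$. Equivalently, $Z'x_j$ vanishes on $R_j$ for each column $x_j$ of $X$. Suppose the row space $M$ of $Z$ has dimension $m$. These are then $h(M)\ge\rho_{\rm ex}m$ independent linear conditions on $X$. The possible $Z$ of rank $m$ form a set of dimension
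$$m(n+r-m)-1<m(n+q-1)\le\rho_{\rm ex}m .$$
Apply (S1) for each $m$. ∎

### B.3 Theorem 4.4

Taking $r=\xi(U)$ gives $\rho\le\rho^*$. A member of $\mathcal L_{U,r}$ is spanned by $r$ columns of a matrix in $\mathcal K_G$. Each column has at most $\Delta+1$ nonzero entries and matters only up to scale. So $d_{U,r}\le r\Delta$. Since $r\ge\xi(U)$, we get $\rho^*\le\rho+\Delta$.

*Reduction to $p_0=0$.* If $n\le p_0$, generic common predictors fit every $Y$ exactly. Otherwise, rotate the observations so that the common predictors span the first $p_0$ coordinates. The first $p_0$ rows of the residual matrix can then replace the common coefficients as free parameters, with constant Jacobian. Maximizing sets these rows to zero, and integrating them out gives a multiple of $|\Omega|^{-p_0/2}$. What remains is the problem with $n-p_0$ observations. In the maximization the exponent of $|\Omega|$ stays $n/2$, but only its positivity is used below. By Fubini's theorem we may therefore take $p_0=0$.

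*A spanning criterion.* Let $K=AA'\in\mathcal K_G$ have support $U$ and rank $r$, where $A$ is $q\times r$ with rows $a_k'$. For $J\subseteq U$, let $r_J$ be the rank of $\{a_k:k\in J\}$. Let $\mathcal T$ be a subspace of $\mathbb R^{n\times r}$, and suppose that
$$\dim\mathcal T+p(U)\ge nr,\qquad p(U\setminus J)\ge n(r-r_J)\quad\text{for all }\emptyset\ne J\subsetneq U.\tag{7}$$
Apply (R) with $p_k$ copies of $\{xa_k':x\in\mathbb R^n\}$ for each $k\in U$. If $I$ contains copies for exactly the responses in $J$, then the corresponding subspaces span dimension $nr_J$, and $g-|I|\ge p(U\setminus J)$. So (7) implies the hypothesis of (R). Using the chosen vectors $x$ as columns, we obtain a design $X$ with
$$\mathcal T+\{XBA:B\in\mathcal B\}=\mathbb R^{n\times r}.\tag{8}$$

*Part (1).* Take a representation with $p(U)=\rho r$. Its restriction to $J$ is again a representation, so $p(J)\le\rho r_J$. Therefore
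$$p(U\setminus J)\ge\rho(r-r_J)\quad\text{for all }J\subseteq U.\tag{9}$$
For $n\le\rho$, this gives (7) with $\mathcal T=0$. Surjectivity in (8) is the nonvanishing of some minor, so it holds for almost every $X$. For every $Y$ we can then solve $XBA=YA$.

*Part (2).* Let $X_k$ hold the predictors of response $k$, with coefficient vector $b_k$, and let $y_k$ be column $k$ of $Y$. For unit vectors $w_k\in\mathbb R^{p_k+1}$, let $Z(w)$ have columns $(y_k,X_k)w_k$.

Fix $L\in\mathcal L_{U,r}$ and $(w_k)_{k\in U}$. The requirement that $Z(w)$ vanish on $L$ imposes $nr$ independent linear conditions on the data. These parameters range over a set of dimension $d_{U,r}+p(U)<nr$. By (S1), for almost all data, $Z(w)K\ne0$ for all $w$ and all $K\in\mathcal K_G$. Compactness then gives $c>0$ with
$$\mathrm{tr}\{Z(w)KZ(w)'\}\ge c\,\mathrm{tr}K .$$
Take $w_k$ proportional to $(1,-b_k')'$ and $K=\Lambda\Omega\Lambda$, where $\Lambda=\mathrm{diag}\{(1+\|b_k\|^2)^{1/2}\}$. This yields
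$$\mathrm{RSS}\ge c\sum_k\omega_{kk}(1+\|b_k\|^2).$$
Positive superlevel sets of the likelihood are therefore compact, and the maximum is attained. The integral over $B$ is at most $C|\Omega|^{n/2}e^{-c\,\mathrm{tr}\,\Omega/2}\prod_k\omega_{kk}^{-p_k/2}$. This is integrable over $\mathcal S_G^+$, because $|\Omega|\le\prod_k\omega_{kk}$ and $n>p_k$.

*Part (3).* If $\Delta=0$, then $\rho^*=\rho$ and part (1) applies. Assume $\Delta\ge1$. Deleting observations preserves exact fits, so it suffices to find a nonempty open set of data with exact fits when $n=\lfloor\rho^*\rfloor$. Note that $n\ge\max_kp_k\ge q$.

Among the pairs $(U,r)$ attaining $\rho^*$, choose one with $|U|$ least, and put $d=d_{U,r}$. Call a matrix $K\in\mathcal K_G$ of support $U$ and rank $r$ *reducible* if $K_{J,U\setminus J}=0$ for some $\emptyset\neq J\subsetneq U$. Its range is then the direct sum of members of $\mathcal L_{J,r_1}$ and $\mathcal L_{U\setminus J,r_2}$, with $r_1+r_2=r$. By the minimality of $|U|$,
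$$d_{J,r_1}+d_{U\setminus J,r_2}<\rho^*r-p(U)=d .$$
So the ranges of reducible matrices form a set of dimension less than $d$, which is empty if $d=0$. By (S3), $\mathcal L_{U,r}$ contains a smooth $d$-dimensional manifold $\mathcal M$ through the range $L$ of an irreducible $K=AA'$.

Let $\emptyset\ne J\subsetneq U$. By irreducibility, some $a_l$ with $l\in U\setminus J$ has a nonzero projection onto the span of $\{a_k:k\in J\}$. Replacing $a_l$ by this projection preserves its inner products with those vectors. We thus obtain an orthogonal representation of $J\cup\{l\}$ of rank $r_J$, and so $p(J)+p_l\le\rho^*r_J$. Since $p_l\ge q\Delta\ge d$,
$$p(U\setminus J)=\rho^*r-d-p(J)\ge\rho^*(r-r_J)+p_l-d\ge n(r-r_J).$$

Choose smooth $q\times r$ matrices $A(\theta)$, for $\theta$ near $0$ in $\mathbb R^d$, with $A(0)=A$ and with ranges forming a chart of $\mathcal M$. Then no derivative $\dot A$ at $0$, in a nonzero direction, has all its columns in $L$. Since $n\ge q$, there is an $n\times q$ matrix $Y^0$ whose kernel is exactly $L$. The space $\mathcal T=\{Y^0\dot A\}$ has dimension $d$, and $d+p(U)=\rho^*r\ge nr$.

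Both conditions in (7) hold, so (8) holds for some design $X^0$. The function $(Y-XB)A(\theta)$ vanishes at $(X,Y,B,\theta)=(X^0,Y^0,0,0)$. By (8), its derivative in $(B,\theta)$ is surjective there. The implicit function theorem gives a zero $(B,\theta)$ for every $(X,Y)$ near $(X^0,Y^0)$. The range of $A(\theta)$ is the range of a matrix in $\mathcal K_G$, so this zero is an exact fit.

The final assertion of the theorem follows from parts (2) and (3) and Lemma 4.1(1). ∎

## Appendix C: Proof of Theorem 5.1

*Part (1).* For a clique $C$ with indicator vector $1_C$, taking $K=1_C1_C'$ in (2) gives $\kappa\le\rho_{\rm ex}$.

Let $K$ attain (2), with range $L$ and support $U$. Then $\rho_{\rm ex}\le h(L)/\dim L$. Any subsequential limit $W_R$ of $W_R(K+\delta I)$, as $\delta\to0$, contains the columns of $K^{1/2}$ indexed by $R$. These span a subspace of $L$ of dimension $\dim L_R$. Taking $F=L$ in (1) gives $\rho_{\rm ex}\le\rho_{\rm eff}$.

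Also $h(L)\le s|U|$. The set $U$ contains at least $|U|/\chi$ pairwise nonadjacent vertices, so $\dim L\ge|U|/\chi$. Hence $\rho_{\rm ex}\le\chi s$.

Let $G$ be decomposable. Cholesky factorization in a perfect elimination order gives $\Omega=AA'$, with each column of $A$ supported on a clique. We have $\Omega^{1/2}=OA'$ for an orthogonal matrix $O$. Thus $O'W_{R_j}(\Omega)$ lies in the coordinate subspace indexed by the columns of $A$ whose supports meet $R_j$. Each coordinate is used by at most $\kappa$ predictors. The projections $P_j$ onto $W_{R_j}(\Omega)$ therefore satisfy $\sum_jP_j\preceq\kappa I$, and this passes to limits. With $P_F$ the projection onto $F$,
$$\sum_j\dim(W_{R_j}\cap F)\le\sum_j\mathrm{tr}(P_jP_F)\le\kappa\dim F .$$
So $\rho_{\rm eff}\le\kappa$.

If $G$ is not decomposable, it has a chordless cycle $1,\dots,m$ with $m\ge4$. For each edge of the cycle, take one predictor acting on the other $m-2$ vertices of the cycle. A clique meets the cycle within a single edge, so $\kappa\le m-1$.

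Let $S$ be the cyclic shift on $\mathbb R^m$ with the sign of its corner entry reversed. Put $K=2\cos(\pi/m)I-S-S'$, padded with zeros. On the cycle its eigenvalues are $2\cos(\pi/m)-2\cos\{(2l+1)\pi/m\}\ge0$, and its kernel is spanned by $(\cos(k\pi/m))_k$ and $(\sin(k\pi/m))_k$. No nonzero vector supported on an edge is orthogonal to both. Restriction to each $R_j$ is therefore injective on the range of $K$, and $\rho_{\rm ex}\ge m>\kappa$.

*Part (2).* For any family in $\mathcal W$, the lines $W_{\{k\}}$ of nonadjacent vertices are orthogonal. Given $F$, let $U=\{k:W_{\{k\}}\subseteq F\}$. The ratio in (1) equals $p_0+p(U)/\dim F$, and $\dim F\ge\xi(U)$ if $U\ne\emptyset$. Thus $\rho_{\rm eff}\le p_0+\rho$.

Conversely, take $K=AA'$ as in (9), and let $M$ be a nonzero subspace of its range. Let $J$ be the set of coordinates in $U$ at which all vectors of $M$ vanish. Then $\dim M\le r-r_J$, and
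$$h(M)=p_0\dim M+p(U\setminus J)\ge(p_0+\rho)\dim M .$$
So $\rho_{\rm ex}\ge p_0+\rho$, and part (1) gives equality throughout.

For a perfect graph, the nonnegative vectors whose sum over every independent set is at most one form the convex hull of the indicator vectors of cliques, including the empty clique (Lovász, 1972; Chvátal, 1975). Let $(u_k)_{k\in U}$ be a representation by unit vectors in $\mathbb R^{\xi(U)}$. For a unit vector $v$, Bessel's inequality puts $((v'u_k)^2)_k$, padded with zeros, in this polytope. Hence $\sum_{k\in U}p_k(v'u_k)^2\le\max_Cp(C)$. Summing over an orthonormal basis gives $p(U)\le\xi(U)\max_Cp(C)$, and so $p_0+\rho\le\kappa$.

*Part (3).* Adding edges enlarges $\mathcal W$. Applying part (1) to a decomposable supergraph with cliques of size at most $\mathrm{tw}(G)+1$ gives the upper bound.

For the lower bound we use Finsler's lemma: if $K\succeq0$ and a symmetric matrix $Q$ is positive definite on $\ker K$, then $Q+TK\succ0$ for large $T$.

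Draw $m\ge3$ lines in general position in the plane. At each crossing place a center vertex $o$. Close to it, place vertices $a_1,a_2$ on one line and $b_1,b_2$ on the other, on opposite sides of $o$. Form a wheel by joining $o$ to all four and adding the cycle $a_1b_1a_2b_2$. Join consecutive wheels on each line by an edge along that line. The resulting graph $\Gamma_m$ is planar, has maximum degree four, and has $5m(m-1)/2$ vertices. Let $v_i$ be the indicator vector of the vertices on line $i$, centers included.

Consider the linear forms $x_o-x_{a_k}-x_{b_l}$, for $k,l\in\{1,2\}$, in each wheel. Consider also $x_u-x_w$ for each edge $uw$ between wheels. Each form is supported on a clique, so the sum of their squares is $x'Kx$ with $K\in\mathcal K_{\Gamma_m}$. The forms all vanish exactly when $x$ equals a constant $z_i$ on the noncentral vertices of each line $i$, and equals the sum of the two constants at each center. Thus $\ker K=\{\sum_iz_iv_i\}$.

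Pick a noncentral vertex $u_i$ on each line, and define
$$x'Qx=(1+\delta)\sum_ix_{u_i}^2+2\sum_{\text{wheels}}x_{a_1}x_{b_1}.$$
The matrix $Q$ respects the zeros of $\Gamma_m$. On $\ker K$ the form equals $(\sum_iz_i)^2+\delta\sum_iz_i^2$. For each $\delta>0$, Finsler's lemma therefore gives $\Omega_\delta\in\mathcal S_{\Gamma_m}^+$ with
$$v_i'\Omega_\delta v_l=1+\delta\,1\{i=l\}.\tag{10}$$

Take $m$ predictors, with $R_i$ the support of $v_i$. Then $s=2$. By (10), as $\delta\to0$ along a subsequence, all the vectors $\Omega_\delta^{1/2}v_i\in W_{R_i}(\Omega_\delta)$ converge to one unit vector. Taking its span as $F$ gives $\rho_{\rm eff}\ge m$. For $G=\Gamma_m$ this is at least $s\sqrt{q/10}$, while $\rho_{\rm ex}\le\chi s\le5s$.

Now suppose that $G$ has $\Gamma_m$ as a minor. Let the columns of $J$ be the indicator vectors of the branch sets. Let $K$ be the Laplacian of the edges inside branch sets, plus the identity on unused vertices. Then $\ker K=\mathrm{range}(J)$. Using one vertex in each branch set and one edge for each adjacency of $\Gamma_m$, we can choose a symmetric $Q$ that respects the zeros of $G$ and has $J'QJ=\Omega_\delta$. Finsler's lemma gives $\tilde\Omega_\delta\in\mathcal S_G^+$ with $J'\tilde\Omega_\delta J=\Omega_\delta$. So (10) holds for $\tilde\Omega_\delta$ and the vectors $Jv_i$. Their supports define a pattern on $G$ with $s=2$ and $\rho_{\rm eff}\ge m$.

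Finally, every planar graph on $k$ vertices is a minor of a square grid of side $O(k)$ (Robertson, Seymour and Thomas, 1994). Every graph of treewidth $w$ has a square grid minor of side at least $cw^{\beta}$, for absolute $c,\beta>0$ (Chekuri and Chuzhoy, 2016). So for large $w$ we may take $m$ of order $w^{\beta/2}$. For bounded $w$, the lower bound follows from $\rho_{\rm eff}\ge\kappa\ge s$. ∎

## References

Alon, N. and Szegedy, M. (1999). Large sets of nearly orthogonal vectors. *Graphs and Combinatorics* **15**, 1–4.

Banterle, M., Bottolo, L., Richardson, S., Ala-Korpela, M., Järvelin, M.-R., and Lewin, A. (2018). Sparse variable and covariance selection for high-dimensional seemingly unrelated Bayesian regression. bioRxiv 467019.

Bennett, J., Bez, N., Flock, T. C., and Lee, S. (2018). Stability of the Brascamp–Lieb constant and applications. *American Journal of Mathematics* **140**, 543–569.

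Bennett, J., Carbery, A., Christ, M., and Tao, T. (2008). The Brascamp–Lieb inequalities: finiteness, structure and extremals. *Geometric and Functional Analysis* **17**, 1343–1415.

Bernstein, D. I., Dewar, S., Gortler, S. J., Nixon, A., Sitharam, M., and Theran, L. (2024). Maximum likelihood thresholds via graph rigidity. *Annals of Applied Probability* **34**, 3288–3319.

Bhadra, A. and Mallick, B. K. (2013). Joint high-dimensional Bayesian variable and covariance selection with an application to eQTL analysis. *Biometrics* **69**, 447–457.

Bochnak, J., Coste, M., and Roy, M.-F. (1998). *Real Algebraic Geometry*. Springer.

Buhl, S. L. (1993). On the existence of maximum likelihood estimators for graphical Gaussian models. *Scandinavian Journal of Statistics* **20**, 263–270.

Chekuri, C. and Chuzhoy, J. (2016). Polynomial bounds for the grid-minor theorem. *Journal of the ACM* **63**, article 40.

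Chvátal, V. (1975). On certain polytopes associated with graphs. *Journal of Combinatorial Theory, Series B* **18**, 138–154.

Colin de Verdière, Y. (1998). Multiplicities of eigenvalues and tree-width of graphs. *Journal of Combinatorial Theory, Series B* **74**, 121–146.

Davidson, K. R. and Szarek, S. J. (2001). Local operator theory, random matrices and Banach spaces. In *Handbook of the Geometry of Banach Spaces*, Vol. 1, 317–366.

Derksen, H. and Makam, V. (2021). Maximum likelihood estimation for matrix normal models via quiver representations. *SIAM Journal on Applied Algebra and Geometry* **5**, 338–365.

Drton, M. and Eichler, M. (2006). Maximum likelihood estimation in Gaussian chain graph models under the alternative Markov property. *Scandinavian Journal of Statistics* **33**, 247–257.

Drton, M., Fox, C., Käufl, A., and Pouliot, G. (2019). The maximum likelihood threshold of a path diagram. *Annals of Statistics* **47**, 1536–1553.

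Drton, M. and Richardson, T. S. (2004). Multimodality of the likelihood in the bivariate seemingly unrelated regressions model. *Biometrika* **91**, 383–392.

Ghosh, J. and Li, X. (2025). Bayesian variable selection in multivariate regression under collinearity in the design matrix. arXiv:2507.17975.

Gross, E. and Sullivant, S. (2018). The maximum likelihood threshold of a graph. *Bernoulli* **24**, 386–407.

Hobert, J. P. and Casella, G. (1996). The effect of improper priors on Gibbs sampling in hierarchical linear mixed models. *Journal of the American Statistical Association* **91**, 1461–1473.

Kelner, J., Koehler, F., Meka, R., and Rohatgi, D. (2021). On the power of preconditioning in sparse linear regression. In *62nd IEEE Symposium on Foundations of Computer Science*.

Li, Y., Datta, J., Craig, B. A., and Bhadra, A. (2019). Joint mean–covariance estimation via the horseshoe with an application in genomic data analysis. arXiv:1903.06768.

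Lovász, L. (1972). Normal hypergraphs and the perfect graph conjecture. *Discrete Mathematics* **2**, 253–267.

Lovász, L. (1979). On the Shannon capacity of a graph. *IEEE Transactions on Information Theory* **25**, 1–7.

Ning, B., Jeong, S., and Ghosal, S. (2020). Bayesian linear regression for multivariate responses under group sparsity. *Bernoulli* **26**, 2353–2382.

Perfect, H. (1969). A generalization of Rado's theorem on independent transversals. *Proceedings of the Cambridge Philosophical Society* **66**, 513–515.

Rado, R. (1942). A theorem on independence relations. *Quarterly Journal of Mathematics* **13**, 83–89.

Robertson, N., Seymour, P., and Thomas, R. (1994). Quickly excluding a planar graph. *Journal of Combinatorial Theory, Series B* **62**, 323–348.

Shen, Y. and Deshpande, S. K. (2022). Posterior contraction and uncertainty quantification for the multivariate spike-and-slab LASSO. arXiv:2209.04389.

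Uhler, C. (2012). Geometry of maximum likelihood estimation in Gaussian graphical models. *Annals of Statistics* **40**, 238–261.

Yu, S. and Oh, C. H. (2012). State-independent proof of Kochen–Specker theorem with 13 rays. *Physical Review Letters* **108**, 030402.

Zellner, A. (1962). An efficient method of estimating seemingly unrelated regressions and tests for aggregation bias. *Journal of the American Statistical Association* **57**, 348–368.
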